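# The Optimal Linear Rate of Alternating Descent for Dykstra-Like Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chambolle, Tan and Vaiter showed that two strongly convex, possibly nonsmooth functions with a quadratic coupling can be minimized at an accelerated linear rate by alternating $K$ descent steps in one variable with $L$ steps in the other. We give a scheme, with variable proximal step sizes, which has a better linear rate under their assumptions. When both functions are strongly convex in the usual sense, we find for every $K$ and $L$ the best dimension-free linear rate of any deterministic method which accesses the coupling through matrix-vector products. Our scheme attains it. The rate is exact, while the constant in front of it is not. In this setting finitely many inner steps reach the optimal rate of exact block minimization, and two per block suffice when the blocks are equally conditioned.

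**Keywords** Alternating minimizations · Block descent algorithms · Accelerated methods · Lower complexity bounds

## 1 Introduction

This paper studies how much an alternating descent method can gain by spending several steps on each variable, when the two variables interact only through a quadratic term. Chambolle and Pock [3] showed that such methods can be accelerated if each variable is either minimized exactly or updated once. Chambolle, Tan and Vaiter [4] treated strongly convex objectives and any number of inner steps. In their experiments, a few inner steps bring the iteration count close to that of exact minimization.

We improve their linear convergence theorem in two ways. We first obtain a better rate in the same general metrics. Then, for proximal gradient steps, we compute the best possible rate as a function of the numbers of inner steps.

### 1.1 The Problem

We consider

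$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \mathcal E(x,y):=f(x)+g(y)+\tfrac12\|Ax+By\|^2 .\tag{1}$$

Here $\mathcal X,\mathcal Y,\mathcal Z$ are real Hilbert spaces, $f,g$ are proper, convex and lower semicontinuous, and $A,B$ are bounded operators with values in $\mathcal Z$. Computing the proximity operator of a sum of two functions leads by duality to (1), and alternating minimization is then Dykstra's algorithm [1]. We call *sweep* a group of $K$ steps in $x$ followed by $L$ steps in $y$.

For $\delta,\gamma>0$, let $\mathcal C(\delta,\gamma)$ be the class of problems in which $f$ is $\delta$-strongly convex, $g$ is $\gamma$-strongly convex, and $\|A\|,\|B\|\le1$. The last condition can be arranged by rescaling the variables. Set

$$q=1-\frac1{(1+\gamma)(1+\delta)},\qquad \alpha=\arctan\sqrt{\frac\delta\gamma},\qquad \psi=\min\Big\{\frac\pi2,\ K\alpha,\ L\Big(\frac\pi2-\alpha\Big)\Big\}.\tag{2}$$

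Our main result (Theorems 2 and 3) concerns deterministic methods which use one product by $A^*$ and one by $A$ in each $x$-step, and likewise for $y$. The smallest worst-case relative error on $\mathcal C(\delta,\gamma)$ after $k$ sweeps, in arbitrary dimension, lies between $c_0\omega_*^k$ and $C\omega_*^k$, with positive constants independent of $k$. The number $\omega_*$ is given by a scalar recursion and satisfies

$$\exp\big(-4\sqrt{\gamma+\delta}\,\sin\psi\big)\ \le\ \omega_*\ \le\ \Big(\frac{1-\sqrt q\sin\psi}{1+\sqrt q\sin\psi}\Big)^2,\tag{3}$$

with equality on the right when $\psi=\pi/2$.

Thus $-\log\omega_*\sim4\sqrt{\gamma+\delta}\sin\psi$ as $\gamma+\delta\to0$. On the same class, the exponent given by [4, Theorem 3] is asymptotically $\min\{\sqrt{K\delta},\sqrt\gamma\}$. For exact minimizations, [4, Theorem 1] gives a rate no smaller than $1-\sqrt q$.

Several other results are close to ours. If both blocks can be solved exactly, one can use the optimal composite methods of [13], or Peaceman–Rachford splitting, which is tuned in [6] and, more sharply, in [2]. The factor $(1-\sqrt q)/(1+\sqrt q)$ is familiar from that setting and from Young's analysis of overrelaxation for linear systems [14]. We do not claim this limiting case as new, and our descent rule builds on the reflection mechanism of Peaceman–Rachford splitting.

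The benefit of accelerating inner loops is known from gradient sliding [8, 9], Chebyshev inner iterations [12] and the block method of [5] for smooth objectives. The complexity bounds in those works are optimal up to constant factors, which leaves the linear rate itself undetermined. Inexact block solves for (1), without acceleration, are analyzed in [7]. To our knowledge, the exact rate for general finite $K,L$ and the instances which certify it are new. The use of tridiagonal operators and hidden orthonormal bases in lower bounds is classical [10, 11].

Section 2 derives the descent rule. Section 3 applies it in general metrics, and Sect. 4 optimizes it on $\mathcal C(\delta,\gamma)$. Section 5 proves the lower bound. Section 6 spells out the method for the total variation problem of [4].

### 1.2 Main Assumptions

Let $M,N$ be bounded, self-adjoint, positive semidefinite operators on $\mathcal X,\mathcal Y$, and write $\|x\|_M^2=\langle Mx,x\rangle$. We assume that, for $p\in\partial f(x')$ and $p'\in\partial g(y')$,

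$$\begin{aligned}f(x)&\ge f(x')+\langle p,x-x'\rangle+\tfrac12\|x-x'\|_F^2,& F&=\delta A^*A+\mu M,\\ g(y)&\ge g(y')+\langle p',y-y'\rangle+\tfrac12\|y-y'\|_G^2,& G&=\gamma B^*B+\nu N,\end{aligned}\tag{4}$$

where $\gamma,\delta\ge0$, $\gamma+\delta>0$ and $\mu,\nu>0$. With $q$ as in (2), define $\sigma>0$ by

$$\cosh^2\sigma=(1+\gamma)(1+\delta),\quad\text{so that}\quad\tanh\sigma=\sqrt q,\quad e^{-2\sigma}=\frac{1-\sqrt q}{1+\sqrt q}.\tag{5}$$

We also assume that (1) has a minimizer $(x^*,y^*)$, with value $\mathcal E^*$, and that the subproblems (9) below can be solved. They are the subproblems of [4] with $f$ or $g$ multiplied by a positive number.

The class $\mathcal C(\delta,\gamma)$ corresponds to $M=I-A^*A$, $N=I-B^*B$, $\mu=\delta$ and $\nu=\gamma$. In that case all these minimizers exist.

## 2 Sufficient Descent Rules

### 2.1 General Updates

For $r,\lambda>0$ and $(u,v)\in\mathbb R^2$, write $z=u+v$ and define

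$$\Pi_r(u,v)=r\,u(z+\delta u)+v(z+\gamma v),\qquad \ell^-=u-\lambda z,\qquad \ell^+=(1+2\lambda\delta)u+\lambda z .$$

We extend these forms to $\mathcal Z^2$ by reading products as inner products. This preserves nonnegativity. Expanding the squares gives

$$\Pi_{r'}-\Pi_r=c\big((\ell^+)^2-(\ell^-)^2\big),\qquad c=\frac{\Delta}{4\lambda(1+\lambda\delta)},\qquad\Delta=r'-r.\tag{6}$$

We call a triple $(r,r',\lambda)$ with $0<r<r'$ and $\lambda>0$ *admissible for $x$* if

$$\Pi_r\ge c\,(\ell^-)^2\ \text{ on }\mathbb R^2,\qquad r'\le(1+2\lambda\mu)^2r.\tag{7}$$

By (6), admissibility is kept, with the same $\lambda$, when $[r,r']$ is replaced by a subinterval.

For an admissible triple, (6) also gives $\Pi_{r'}\ge c(\ell^+)^2$. Hence $\ell^+$ vanishes on the kernel of $\Pi_{r'}$, and the system

$$\begin{pmatrix}2r'(1+\delta)&1+r'\\1+r'&2(1+\gamma)\end{pmatrix}\begin{pmatrix}\kappa_1\\ \kappa_2\end{pmatrix}=\frac\Delta\lambda\begin{pmatrix}1+2\lambda\delta+\lambda\\ \lambda\end{pmatrix}\tag{8}$$

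has a solution $\kappa=(\kappa_1,\kappa_2)$. Fix one, and let $\kappa_0=\Delta(1+2\lambda\mu)/(2\lambda\mu r')$.

The state of the method is $S=(\bar x,\bar y,\bar u,\bar v)\in\mathcal X\times\mathcal Y\times\mathcal Z^2$, where $\bar u,\bar v$ estimate $Ax^*,By^*$. An $x$-step computes

$$\hat x\in\arg\min_x\ \lambda f(x)+\tfrac12\|Ax-\bar u+\lambda(\bar u+\bar v)\|^2+\tfrac12\|x-\bar x\|_M^2\tag{9}$$

and produces the state $S'$ given by $\bar y'=\bar y$ and

$$\bar x'=\bar x+\kappa_0(\hat x-\bar x),\qquad \bar u'=\bar u+\kappa_1(A\hat x-\bar u),\qquad \bar v'=\bar v+\kappa_2(A\hat x-\bar u).\tag{10}$$

Admissibility for $y$, and $y$-steps, are defined by exchanging $(x,f,A,M,\delta,\mu,\bar u)$ with $(y,g,B,N,\gamma,\nu,\bar v)$.

### 2.2 The Descent Inequality

Let $z^*=Ax^*+By^*$, so that $-A^*z^*\in\partial f(x^*)$ and $-B^*z^*\in\partial g(y^*)$. Put

$$D_f(x)=f(x)-f(x^*)+\langle z^*,A(x-x^*)\rangle\ \ge\ \tfrac12\|x-x^*\|_F^2,$$

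and define $D_g$ in the same way. Then

$$\mathcal E(x,y)-\mathcal E^*=D_f(x)+D_g(y)+\tfrac12\|A(x-x^*)+B(y-y^*)\|^2.\tag{11}$$

We now evaluate all forms at the errors $u=\bar u-Ax^*$, $v=\bar v-By^*$. For weights $a,b>0$, let

$$\mathcal V_{a,b}(S)=a\big(\langle u,z+\delta u\rangle+\mu\|\bar x-x^*\|_M^2\big)+b\big(\langle v,z+\gamma v\rangle+\nu\|\bar y-y^*\|_N^2\big).$$

We show that an admissible $x$-step raises the first weight without increasing $\mathcal V$.

Write $X=\hat x-x^*$, $U=AX$ and $d=\bar x-x^*$. Optimality in (9) provides $p\in\partial f(\hat x)$ with

$$\lambda(p+A^*z^*)=A^*(\ell^--U)+M(d-X).$$

By (4), $\langle p+A^*z^*,X\rangle\ge D_f(\hat x)+\frac12\|X\|_F^2$. Therefore

$$0\le\lambda\big(D_f(\hat x)-\tfrac12\|X\|_F^2\big)\le\langle\ell^--(1+\lambda\delta)U,U\rangle+\langle d-(1+\lambda\mu)X,X\rangle_M.\tag{12}$$

System (8) says that the bilinear form of $\Pi_{r'}$, with one argument equal to $\kappa$, is $\frac\Delta{2\lambda}\ell^+$. In particular

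$$\frac\Delta{2\lambda}\ell^+(\kappa)=\Pi_{r'}(\kappa)\ge c\,\ell^+(\kappa)^2 .$$

It follows that $\ell^+(\kappa)\le2(1+\lambda\delta)$, and so $\Pi_{r'}(\kappa)\le\Delta(1+\lambda\delta)/\lambda$. With $e=U-u=A\hat x-\bar u$, we obtain

$$\begin{aligned}\Pi_{r'}(u+\kappa_1e,v+\kappa_2e)-\Pi_r(u,v)&\le\frac\Delta\lambda\Big(\lambda\langle u,z+\delta u\rangle+\langle e,\ell^+\rangle+(1+\lambda\delta)\|e\|^2\Big)\\&=-\frac\Delta\lambda\langle\ell^--(1+\lambda\delta)U,U\rangle .\end{aligned}$$

The second condition in (7) is equivalent to $\mu r'\kappa_0^2\le\Delta(1+\lambda\mu)/\lambda$. With $e'=X-d$, it gives

$$\begin{aligned}\mu r'\|d+\kappa_0e'\|_M^2-\mu r\|d\|_M^2&\le\frac\Delta\lambda\Big(\lambda\mu\|d\|_M^2+(1+2\lambda\mu)\langle d,e'\rangle_M+(1+\lambda\mu)\|e'\|_M^2\Big)\\&=-\frac\Delta\lambda\langle d-(1+\lambda\mu)X,X\rangle_M .\end{aligned}$$

Adding these two estimates and using (12), we find the descent rule

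$$\mathcal V_{r',1}(S')\le\mathcal V_{r,1}(S).\tag{13}$$

The point $\hat x$ is also controlled. Applying Young's inequality in (12), and then (7), gives

$$\lambda D_f(\hat x)+\tfrac12\|U\|^2\le\frac{\|\ell^-\|^2}{2(1+\lambda\delta)}+\frac{\|d\|_M^2}{2(1+\lambda\mu)}\le\frac{2\lambda}\Delta\,\mathcal V_{r,1}(S).$$

Hence

$$D_f(\hat x)+\|A(\hat x-x^*)\|^2\le\frac{\max\{2,4\lambda\}}\Delta\,\mathcal V_{r,1}(S).\tag{14}$$

By symmetry, $y$-steps satisfy the analogues of (13) and (14) with $\mathcal V_{1,r}$ and $\mathcal V_{1,r'}$.

### 2.3 Complete Sweeps

A *schedule of amplitude $h>0$* for $x$ is a list of admissible triples $(r_{j-1},r_j,\lambda_j)$ with

$$e^{-2h}=r_0<\dots<r_J=e^{2h},\qquad J\le K.$$

A schedule for $y$ is defined likewise, with at most $L$ steps.

> **Algorithm 1** Alternating descent with schedules
>
> Input: $(x^0,y^0)$, and schedules for $x$ and $y$ of the same amplitude $h$.
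>
> Start from $S^0=(x^0,y^0,Ax^0,By^0)$. For $k\ge1$:
>
> 1. Perform (9)–(10) for each triple of the $x$-schedule. Let $x^k$ be the last $\hat x$.
> 2. Do the same for $y$. Let $y^k$ be the last $\hat y$, and $S^k$ the resulting state.

During a sweep the weights go from $(e^{-2h},1)$ to $(e^{2h},1)$, and then to $(e^{2h},e^{4h})=e^{4h}(e^{-2h},1)$. Since $\mathcal V$ is linear in the weights, (13) yields

$$\mathcal V_{e^{-2h},1}(S^k)\le e^{-4hk}\,\mathcal V_{e^{-2h},1}(S^0).$$

Since $\Pi_{e^{2h}}\ge0$, we have $\mathcal V_{1,e^{-2h}}\ge0$. Together with (11), this gives

$$\mathcal V_{e^{-2h},1}(S^0)\le(1+e^{-2h})\,\mathcal V_{1,1}(S^0)\le4\big(\mathcal E(x^0,y^0)-\mathcal E^*\big).$$

Finally, by (11), $\mathcal E(x^k,y^k)-\mathcal E^*$ is at most the sum of the left-hand sides of (14) for the last $x$-step and the last $y$-step. We have proved the following.

**Proposition 1** *Under the assumptions of Sect. 1.2, Algorithm 1 satisfies, for $k\ge1$,*

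$$\mathcal E(x^k,y^k)-\mathcal E^*\le C\,\omega^k\big(\mathcal E(x^0,y^0)-\mathcal E^*\big),\qquad\omega=e^{-4h}.\tag{15}$$

*Here $C=8e^{4h}\big(\max\{1,2\lambda_x\}/\Delta_x+\max\{1,2\lambda_y\}/\Delta_y\big)$, where $(\lambda_x,\Delta_x)$ and $(\lambda_y,\Delta_y)$ belong to the last steps of the two schedules.*

## 3 Accelerated Alternating Descent in General Metrics

We construct explicit schedules whose amplitude is given by

$$e^{2h}=\min\Big\{e^{2\sigma},\ 1+\frac{2\sqrt\mu}{\sin(\pi/2K)},\ 1+\frac{2\sqrt\nu}{\sin(\pi/2L)}\Big\}.\tag{16}$$

Assumption (4) remains true when $\gamma$ and $\delta$ are decreased. Multiplying them by a common factor, we may therefore suppose that $\sigma=h$.

Put $w=z+\delta u$, $P=\sqrt{1+\delta}\,\sinh\sigma$ and $R=\sqrt{1+\gamma}$. Then $2PR=\sinh2\sigma$, and

$$\Pi_r=P^2u^2+(r-\cosh2\sigma)uw+R^2w^2,\qquad c(\ell^-)^2=\frac\Delta4\Big(\Lambda u^2-2uw+\frac{w^2}\Lambda\Big),\tag{17}$$

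where $\Lambda=\delta+1/\lambda$. Let $\Lambda_0=P/R=(1+\delta)\tanh\sigma$. Since $\tanh\sigma>\tanh^2\sigma\ge\delta/(1+\delta)$, we have $0<\Lambda_0-\delta\le\tanh\sigma$.

Set $\theta=\pi/2K$, $\theta_j=(2j-1)\theta$ and $\varepsilon_j=\sin\theta/\sin\theta_j\in(0,1]$ for $1\le j\le K$. We choose $r_0=e^{-2\sigma}$ and

$$r_j=\cosh2\sigma-\sinh2\sigma\,\cos\frac{j\pi}K,\qquad\frac1{\lambda_j}=\varepsilon_j(\Lambda_0-\delta).\tag{18}$$

Then $\Delta_j=r_j-r_{j-1}=4PR\sin\theta\sin\theta_j$. For real $u,w$,

$$\Pi_{r_{j-1}}=\big|e^{\mathrm i\theta}Pu-e^{\mathrm i\theta_j}Rw\big|^2\ge(Pu\sin\theta-Rw\sin\theta_j)^2 .$$

The right-hand side is the second form in (17) with $\Lambda=\varepsilon_j\Lambda_0$. Exchanging $\theta$ and $\theta_j$ gives the same inequality with $\Lambda=\Lambda_0/\varepsilon_j$. That form is convex in $\Lambda$, so the inequality holds between these two values. Our choice

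$$\delta+1/\lambda_j=\varepsilon_j\Lambda_0+(1-\varepsilon_j)\delta$$

lies in $[\varepsilon_j\Lambda_0,\Lambda_0]$. This proves the first condition in (7).

For the second, (16) gives $e^\sigma\sinh\sigma\sin\theta\le\sqrt\mu$. Hence

$$\frac{\Delta_j}{4\lambda_j}\le\sinh^2\sigma\,\sin^2\theta\le\mu e^{-2\sigma}\le\mu r_{j-1},$$

and $r_j\le(1+4\lambda_j\mu)r_{j-1}\le(1+2\lambda_j\mu)^2r_{j-1}$. The construction for $y$ is symmetric, and Proposition 1 applies.

**Theorem 1** *Under the assumptions of Sect. 1.2, for any $K,L\ge1$, Algorithm 1 with the schedules (18) satisfies (15) with*

$$\omega=\max\Big\{\frac{1-\sqrt q}{1+\sqrt q},\ \Big(1+\frac{2\sqrt\mu}{\sin(\pi/2K)}\Big)^{-1},\ \Big(1+\frac{2\sqrt\nu}{\sin(\pi/2L)}\Big)^{-1}\Big\}^2 .$$

*The constant $C$ depends only on $\gamma,\delta,\mu,\nu,K,L$.*

*Remark* Theorem 3 of [4] gives the rate $1-1/t$ when the strong convexity metrics dominate $m^2M/K$ and $m^2(N/L+B^*B)$, where $t>1$ and $m^2=1/(t(t-1))$. Then (4) holds with $\delta=0$, $\gamma=m^2$, $\mu=m^2/K$ and $\nu=m^2/L$. Using $K\sin^2(\pi/2K)\le1$, $e^{2\sigma}\ge1+2m$ and $(t-1)m\le1$, we get

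$$\omega\le(1+2m)^{-2}\le1-\frac4{t+3}<1-\frac1t .$$

So the rate is always improved. Moreover, the inner steps now count through $K\sqrt\mu$ and $L\sqrt\nu$, instead of $\sqrt{K\mu}$ and $\sqrt{L\nu}$. Unlike the constant in [4], however, our $C$ grows when the problem becomes ill-conditioned.

## 4 The Best Schedules for Proximal Gradient Steps

We now work on $\mathcal C(\delta,\gamma)$. Step (9) becomes

$$\hat x=\operatorname{prox}_{\lambda f}\big(\bar x+A^*(\bar u-\lambda(\bar u+\bar v)-A\bar x)\big).$$

If $A\bar x$ is stored and updated through (10), a step costs one product by $A^*$ followed by one product by $A$.

### 4.1 The Longest Steps

Given $s<s'$, set $\xi=(s'-s)/2$, $\eta=(s'+s)/2$, and

$$r=e^{2s},\qquad r'=e^{2s'},\qquad\lambda=\frac{e^{2\xi}-1}{2\delta},\qquad\varphi(s,s')=\frac{\sinh^2\xi}\delta+\frac{\sinh^2\eta}\gamma.\tag{19}$$

The second condition in (7) is then an equality, and $c=\delta r$. Substituting $u=z-v$ gives

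$$\begin{aligned}\Pi_r-c(\ell^-)^2&=\gamma v^2+(1-e^{2\eta})vz+e^{2\eta}\Big(1-\frac{\sinh^2\xi}\delta\Big)z^2\\&=\gamma\Big(v-\frac{e^{2\eta}-1}{2\gamma}z\Big)^2+e^{2\eta}(1-\varphi)z^2 .\end{aligned}$$

So the triple (19) is admissible whenever $\varphi(s,s')\le1$.

The set $\mathcal O=\{\varphi\le1\}\subset\mathbb R^2$ is compact and strictly convex. With $\beta=(\gamma-\delta)/(\gamma+\delta)=\cos2\alpha$, its defining inequality reads

$$\cosh s\cosh s'-\beta\sinh s\sinh s'\le\frac{\gamma+\delta+2\gamma\delta}{\gamma+\delta}=\sqrt{1+(1-\beta^2)\sinh^2\sigma}.\tag{20}$$

For fixed $s$, the left-hand side has minimum $\sqrt{1+(1-\beta^2)\sinh^2s}$, reached when $\tanh s'=\beta\tanh s$. Define $s_*$ by $\tanh s_*=\beta\tanh\sigma$. The leftmost point of $\mathcal O$ is then $(-\sigma,-s_*)$, and its highest point is $(s_*,\sigma)$.

Between these points, the upper boundary is the graph of a strictly increasing concave function $T$. Solving (20) with equality gives

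$$T(s)=\log\frac{\gamma+\delta+2\gamma\delta+2\sqrt{\gamma\delta(\sinh^2\sigma-\sinh^2s)}}{\gamma e^{-s}+\delta e^{s}},\qquad-\sigma\le s\le s_* .\tag{21}$$

The open arc $\Gamma=\{(s,T(s)):-\sigma<s<s_*\}$ consists of the boundary points where $\partial_s\varphi<0<\partial_{s'}\varphi$. Since $\varphi(s,s')=\varphi(-s',-s)$, this arc is invariant under $(s,s')\mapsto(-s',-s)$.

Extend $T$ by $T(s)=\sigma$ on $[s_*,\sigma]$. It is then continuous and nondecreasing. By concavity, $T(s)-s\ge\sigma-s_*>0$ on $[-\sigma,s_*]$, so $T(s)>s$ for all $s<\sigma$. Writing $T^K$ for the $K$-th iterate, we define

$$\begin{gathered}h_K(\delta,\gamma)=\max\{h\in[0,\sigma]:T^K(-h)\ge h\}>0,\\ h_*=\min\{h_K(\delta,\gamma),\,h_L(\gamma,\delta)\},\qquad\omega_*=e^{-4h_*}.\end{gathered}\tag{22}$$

The function $T^K(-h)-h$ is strictly decreasing, so $h_K$ can be found by bisection.

The sequence

$$s_0=-h_*,\qquad s_j=\min\{h_*,T(s_{j-1})\}\tag{23}$$

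reaches $h_*$ in at most $K$ steps, and we stop it there. Each interval $[s_{j-1},s_j]$ is contained in $[s,T(s)]$ for $s=\min\{s_{j-1},s_*\}$. Therefore $r_j=e^{2s_j}$ and $\lambda_j=(e^{T(s)-s}-1)/(2\delta)$ form a schedule of amplitude $h_*$. Exchanging $\gamma$ and $\delta$ gives one for $y$.

### 4.2 Estimates for the Rate

Let $\psi_K=\min\{\pi/2,K\alpha\}$. We claim that

$$\operatorname{artanh}(\sqrt q\sin\psi_K)\le h_K(\delta,\gamma)\le\sqrt{\gamma+\delta}\,\sin\psi_K.\tag{24}$$

In the variables $\tau=\tanh s$, $\tau'=\tanh s'$, inequality (20) becomes

$$(1-\beta^2q)(1-\tau^2)(1-\tau'^2)-(1-q)(1-\beta\tau\tau')^2\ge0 .$$

If $\tau=\sqrt q\sin\theta$ and $\tau'=\sqrt q\sin(\theta+2\alpha)$, then $\tau^2+\tau'^2=2\beta\tau\tau'+q(1-\beta^2)$. The left-hand side then equals $(1-\beta^2)(\tau\tau'-\beta q)^2$, so the pair belongs to $\mathcal O$.

Parametrize $[-\sigma,\sigma]$ by $\tanh s=\sqrt q\sin\theta$, $|\theta|\le\pi/2$. The point $s_*$ has angle $\pi/2-2\alpha$. By the preceding computation, $T$ sends the angle $\theta$ to at least $\min\{\theta+2\alpha,\pi/2\}$. Starting from $-\psi_K$ gives the first inequality in (24).

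For the second, $\sinh^2\xi\ge\xi^2$ and $\sinh^2\eta\ge\eta^2$ show that $\mathcal O$ lies in the ellipse

$$(s'-\beta s)^2\le(1-\beta^2)(\gamma+\delta-s^2).$$

Write now $s=\sqrt{\gamma+\delta}\sin\theta$, $|\theta|\le\pi/2$. On the ellipse, $s'\le\sqrt{\gamma+\delta}\sin(\theta+2\alpha)$. So $T$ increases this angle by at most $2\alpha$ on $[-\sigma,s_*]$, and also on $[s_*,\sigma]$, where it is constant. Hence $2\arcsin(h_K/\sqrt{\gamma+\delta})\le2K\alpha$, which proves (24).

Exchanging $\gamma$ and $\delta$ replaces $\alpha$ with $\pi/2-\alpha$, so (3) follows. If $\psi=\pi/2$, then (24) and $h_*\le\sigma$ give $h_*=\sigma$.

**Theorem 2** *Let $\delta,\gamma>0$ and $K,L\ge1$. On $\mathcal C(\delta,\gamma)$, Algorithm 1 with the schedules (23) satisfies*

$$\mathcal E(x^k,y^k)-\mathcal E^*\le C\,\omega_*^k\big(\mathcal E(x^0,y^0)-\mathcal E^*\big),\qquad k\ge1,$$

*where $\omega_*$ is defined by (22) and $C$ depends only on $\delta,\gamma,K,L$. The rate obeys (3). If $K\alpha\ge\pi/2$ and $L(\pi/2-\alpha)\ge\pi/2$, it equals $\big((1-\sqrt q)/(1+\sqrt q)\big)^2$.*

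## 5 A Matching Lower Bound

Take $\mathcal X=\mathcal Y=\mathcal Z=\ell^2$, with basis $(e_i)_{i\ge1}$, and let $H_n=\operatorname{span}(e_1,\dots,e_n)$.

A *$(K,L)$-method* knows $f$ and $g$ completely, but accesses $A$ and $B$ only through products. In each sweep it requests $K$ times a product by $A^*$ followed by a product by $A$. It then does the same $L$ times with $B^*$ and $B$. The arguments of these products, and the output $(x^k,y^k)$, are arbitrary deterministic functions of $f$, $g$ and the earlier answers. The method of Theorem 2, started at the origin, is of this kind.

Up to an exchange of the blocks, our examples have

$$f(x)=\tfrac\delta2\|x\|^2-c_1\langle e_1,x\rangle,\qquad g(y)=\tfrac\gamma2\|y\|^2 .$$

Their minimizer is characterized by

$$z^*=Ax^*+By^*,\qquad A^*z^*=c_1e_1-\delta x^*,\qquad B^*z^*=-\gamma y^*.\tag{25}$$

### 5.1 The Case $h_*=\sigma$

Define isometries by $Ae_n=(e_{2n}-e_{2n-1})/\sqrt2$ and $Be_n=(e_{2n+1}-e_{2n})/\sqrt2$. With $y_0^*=0$, conditions (25) read

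$$(1+\delta)x_n^*-\tfrac12(y_{n-1}^*+y_n^*)=c_1\mathbf 1_{n=1},\qquad(1+\gamma)y_n^*=\tfrac12(x_n^*+x_{n+1}^*).$$

Let $\rho=e^{-2\sigma}$, so that $(1+\rho)^2=4\rho(1+\gamma)(1+\delta)$. The equations hold with

$$x_n^*=\rho^n,\qquad y_n^*=\frac{1+\rho}{2(1+\gamma)}\rho^n\quad(n\ge1),\qquad c_1=\frac{1+\rho}{4(1+\gamma)} .$$

We have

$$AH_n\subset H_{2n},\quad A^*H_{2n}\subset H_n,\quad BH_n\subset H_{2n+1},\quad B^*H_{2n+1}\subset H_n,\tag{26}$$

and

$$\sum_{n>k}(x_n^*)^2=e^{-4\sigma k}\|x^*\|^2.\tag{27}$$

### 5.2 The Case $h_*<\sigma$

Suppose that $h:=h_*=h_K(\delta,\gamma)<\sigma$. If instead $h_*=h_L(\gamma,\delta)$, we exchange the blocks in what follows.

By continuity, $T^K(-h)=h$. Let $s_j=T^j(-h)$ for $0\le j\le K$. For $j<K$ we have $s_j<s_*$, since otherwise $s_K=\sigma$. So every pair $(s_{j-1},s_j)$ lies on $\Gamma$. The symmetry of $\Gamma$ gives $T(-s_j)=-s_{j-1}$, and hence $s_{K-j}=-s_j$.

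For $1\le j\le K$, put

$$\xi_j=\frac{s_j-s_{j-1}}2,\quad\eta_j=\frac{s_j+s_{j-1}}2,\quad\tau_j=\tanh\xi_j,\quad p_j^\pm=\frac{\sinh2\xi_j}\delta\pm\frac{\sinh2\eta_j}\gamma .$$

The numbers $p_j^+=2\partial_{s'}\varphi$ and $p_j^-=-2\partial_s\varphi$ are positive, and by symmetry $p_j^+=p_{K+1-j}^-$. Extend these four sequences periodically to all integers, and define

$$w_1=1,\qquad w_{i+1}=e^{-4\xi_i}\frac{p_i^+}{p_i^-}\,w_i .$$

Over a period the ratios $p_i^+/p_i^-$ have product one, and the $\xi_i$ have sum $h$. Thus $w_{i+K}=e^{-4h}w_i$.

We define two positive sequences in $\ell^2$ by

$$(x_i^*)^2=\frac{\tau_{i-1}+\tau_i}\delta\,w_i,\qquad(z_i^*)^2=\frac\delta{\tau_i}\big((1-\tau_i)^2w_i+(1+\tau_i)^2w_{i+1}\big).\tag{28}$$

Since $1\pm\tau_i=e^{\pm\xi_i}/\cosh\xi_i$, the second definition gives

$$w_i=\tfrac14e^{2\xi_i}p_i^-(z_i^*)^2,\qquad w_{i+1}=\tfrac14e^{-2\xi_i}p_i^+(z_i^*)^2.\tag{29}$$

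**The operator $A$.** Let

$$Ae_i=\frac{w_i}{x_i^*}\Big(\frac{1-\tau_i}{z_i^*}\,e_i-\frac{1+\tau_{i-1}}{z_{i-1}^*}\,e_{i-1}\Big).$$

Here and in the next formula, the second term is omitted for $i=1$. For $\zeta\in\ell^2$, the Cauchy–Schwarz inequality and (28) give

$$(A^*\zeta)_i^2\le\delta w_i\Big(\frac{(1-\tau_i)^2\zeta_i^2}{\tau_i(z_i^*)^2}+\frac{(1+\tau_{i-1})^2\zeta_{i-1}^2}{\tau_{i-1}(z_{i-1}^*)^2}\Big).$$

By (28), the right-hand sides sum to $\|\zeta\|^2$. Hence $\|A\|\le1$. The definitions also give $A^*z^*=c_1e_1-\delta x^*$, with $c_1=(1+\tau_0)/x_1^*$.

**The operator $B$.** Let $v=z^*-Ax^*$. By (29),

$$z_i^*(Ax^*)_i=(1-\tau_i)w_i-(1+\tau_i)w_{i+1}=(z_i^*)^2\Big(\frac{\sinh^2\xi_i}\delta-\frac{\sinh\eta_i\cosh\eta_i}\gamma\Big).$$

As $\varphi=1$ on $\Gamma$, it follows that $v_i=z_i^*(e^{2\eta_i}-1)/(2\gamma)$. For $i=(n-1)K+j$ with $1\le j\le K$, we use (29) again to obtain

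$$v_i(z_i^*+\gamma v_i)=\tfrac14e^{2\eta_i}(p_i^+-p_i^-)(z_i^*)^2=e^{2s_j}w_{i+1}-e^{2s_{j-1}}w_i .$$

Let $v^{(n)}$ be the restriction of $v$ to the indices $(n-1)K<i\le nK$. The sum over these indices telescopes:

$$\langle v^{(n)},z^*\rangle+\gamma\|v^{(n)}\|^2=e^{2h}w_{nK+1}-e^{-2h}w_{(n-1)K+1}=0.\tag{30}$$

Set $y_n^*=\|v^{(n)}\|$ and $Be_n=v^{(n)}/y_n^*$, with $Be_n=0$ if $v^{(n)}=0$. The columns of $B$ have disjoint supports, so $\|B\|\le1$. Also $By^*=v$, and (30) gives $B^*z^*=-\gamma y^*$.

All of (25) is now verified. By construction,

$$A^*H_{i-1}\subset H_i,\quad AH_i\subset H_i,\quad B^*H_{nK}\subset H_n,\quad BH_n\subset H_{nK},\tag{31}$$

and

$$\sum_{i>kK}(x_i^*)^2=e^{-4hk}\|x^*\|^2.\tag{32}$$

### 5.3 Arbitrary Deterministic Methods

In either example, replace $A$ and $B$ with $W_zAW_x^*$ and $W_zBW_y^*$, where $W_x,W_y,W_z$ are linear isometries and $W_xe_1=e_1$. The new problem belongs to $\mathcal C(\delta,\gamma)$. By (25), its minimizer is $(W_xx^*,W_yy^*)$, and the positive number $\mathcal E(0,0)-\mathcal E^*$ is unchanged.

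Given a method and $k\ge1$, we choose the columns of the isometries while the method runs. Each new column is a unit vector orthogonal to the previous columns and to all arguments submitted so far in that space. A submitted vector is thus orthogonal to every column not yet chosen. To answer the request, we only need to fix the columns allowed by (26) or (31). After $k$ sweeps, we choose all remaining columns orthogonal to the output as well. The completed operators agree with every answer given.

In the first example, (26) shows by induction that at most $k$ columns of $W_x$ are fixed during $k$ sweeps. In the second, (31) shows that at most $kK$ are fixed. Indeed, each $x$-step adds at most one column to $W_x$ and one to $W_z$, while the $y$-steps add none to either. This count does not depend on which block moves first, so it also covers the example with the blocks exchanged.

Thus $W_x^*x^k$ lies in $H_k$ or $H_{kK}$, respectively. Strong convexity and (27) or (32) give

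$$\mathcal E(x^k,y^k)-\mathcal E^*\ge\tfrac\delta2\|W_x^*x^k-x^*\|^2\ge\tfrac\delta2\|x^*\|^2\,\omega_*^k .$$

**Theorem 3** *Let $\delta,\gamma>0$ and $K,L\ge1$. There is $c_0>0$, depending only on these parameters, with the following property. For every $(K,L)$-method and every $k\ge1$, some quadratic problem in $\mathcal C(\delta,\gamma)$ on $\ell^2$ satisfies*

$$\mathcal E(x^k,y^k)-\mathcal E^*\ge c_0\,\omega_*^k\big(\mathcal E(0,0)-\mathcal E^*\big)>0 .$$

*Hence no such method has a smaller worst-case linear rate than that of Theorem 2.*

*Remark* The first example gives the bound $c_0e^{-4\sigma k}$ for all $K,L$. On it, an exact block solve, that is (9) with $M=0$, requires a single product by $A^*$, and likewise for $y$. So exact block solves cannot beat the rate $e^{-4\sigma}$ either.

## 6 Application: Even/Odd Splitting of the Total Variation

In [4, Sect. 7], the proximity operator of a smoothed total variation, with weight $\lambda_0$ and smoothing parameter $\varepsilon>0$, is reduced to (1). Both operators have norm $2$, and both functions are $(\varepsilon/\lambda_0)$-strongly convex. After rescaling, the problem belongs to $\mathcal C(\delta,\delta)$ with $\delta=\varepsilon/(4\lambda_0)$.

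Here $\alpha=\pi/4$, so $K=L=2$ already gives the optimal rate of exact block minimization. Let $b=e^{-\sigma}$, where $\cosh\sigma=1+\delta$. The schedule is $(s_0,s_1,s_2)=(-\sigma,0,\sigma)$, with $\lambda=1/(1-b)$ and $\kappa_0=1+b$ in both steps. System (8) gives $\kappa=(1,-b)$ in the first step and $\kappa_1+b\kappa_2=\tanh\sigma$ in the second.

Only one combination $\zeta$ of $\bar u$ and $\bar v$ needs to be stored, namely $b\bar u+\bar v$ before the $x$-steps and $\bar u+b\bar v$ before the $y$-steps. The $x$-part of a sweep is

$$\begin{aligned}&\hat x_j=\operatorname{prox}_{\lambda f}\big(\bar x-A^*(A\bar x+\lambda\zeta)\big),\qquad\bar x\leftarrow\hat x_j+b(\hat x_j-\bar x)\qquad(j=1,2),\\&\zeta\leftarrow b\,\zeta+(\tanh\sigma)\,A(b^2\hat x_1+\hat x_2).\end{aligned}$$

The $y$-part is the same with $g,B,\bar y$.

For $\varepsilon\ll\lambda_0$, the exponent per sweep is $4\sigma\sim2\sqrt2\sqrt{\varepsilon/\lambda_0}$. The guarantee for alternating descent in [4, Sect. 7.3] has exponent about $\frac12\sqrt{\varepsilon/\lambda_0}$, which is smaller by a factor $4\sqrt2$. This compares worst-case rates per sweep; we report no timings.

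## 7 Conclusion

We have improved the linear rate of accelerated alternating descent in general metrics. On $\mathcal C(\delta,\gamma)$, we have determined the optimal dimension-free rate of deterministic methods for every pair $(K,L)$. It stops improving after finitely many inner steps.

The constants $c_0$ and $C$ do not match, and we have not treated randomized methods or problems without strong convexity. Our scheme also differs from the simplified variant used in the experiments of [4], whose convergence is not settled here.
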